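# Learning labeled directed acyclic graphs: doubly exponential lower bounds under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case cost of maximizing the Bayesian score of Pensar, Nyman, Koski and Corander over labeled directed acyclic graphs (LDAGs). There are $d$ binary variables, the hyperparameters are arbitrary fixed rationals, and the sample size is polynomial in $2^d$. The best ordinary DAG can then be found in polynomial time. We show that it is NP-complete to decide whether any LDAG scores higher. Under the exponential time hypothesis (ETH), this cannot be decided in time $\exp(o(2^d/d))$, whereas time $\exp(O(2^d))$ suffices. Approximating the maximum posterior probability within a factor $\exp(K2^d)$ is also doubly exponentially hard under ETH, for every constant $K$. Finally, consider a node with $k$ given parents whose log score can be raised by $2^{\delta k}$ through labels, where $0<\delta<1$. We show under ETH that exhaustive look-ahead is an optimal way to find an improving labeling, up to a factor polynomial in $k$ in the exponent of the running time.

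## 1 Introduction

Context-specific independence lets several rows of a conditional probability table (CPT) share one distribution. The sharing can be described by CPT-trees (Boutilier et al. (1996)) or, with no restriction on which rows are tied, by decision graphs (Chickering et al. (1997)). The LDAGs of Pensar et al. (2015) lie between these two. To learn an LDAG, those authors run a Markov chain over DAGs and label each visited DAG by hill climbing, one label configuration at a time. Here we ask how far any algorithm can improve on this procedure.

Learning ordinary Bayesian networks is NP-hard (Chickering (1996); Chickering et al. (2004)), but dynamic programming finds an optimum in time singly exponential in the number $d$ of variables (Koivisto and Sood (2004); Silander and Myllymäki (2006)). Dynamic programming also handles tree-structured tables (Talvitie et al. (2019)). For LDAGs, Hyttinen et al. (2018) optimize local structures exactly by branch and bound. The hardness results for LDAGs that we know of concern implication (Corander et al. (2019)) and causal identification (Tikka et al. (2019)). None of these results excludes learning LDAGs in singly exponential time.

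We exclude it under ETH, for binary variables and worst-case data sets of size $2^{O(d)}$. We prove three lower bounds, each accompanied by an upper bound.

1. Deciding whether some LDAG beats every ordinary DAG is NP-complete. Under ETH it cannot be done in time $\exp(o(2^d/d))$. An optimal LDAG can be found in time $\exp(O(2^d))$.
2. For every constant $K$, coming within $K2^d$ of the optimal log score is NP-hard. Under ETH it needs time $\exp(2^d/d^{O(1)})$. The best ordinary DAG is always within $O(d2^d)$.
3. Suppose that labels can raise the log score of a table with $q=2^k$ rows by $q^\delta$, with $0<\delta<1$ fixed. Some improving labeling can be found in time $\exp(q^{1-\delta}k^{O(1)})$. Under ETH, time $\exp(q^{1-\delta}/k^{O(1)})$ is needed.

The proofs store a formula with $M$ clauses in a single table with about $\log_2 M$ parents. Compressing a formula to a logarithmic parameter is an established route to doubly exponential bounds (Cygan et al. (2016)). Hardness of finding high-scoring connected sets is also familiar for arbitrary weighted graphs (Ideker et al. (2002)). In our setting the graph is always a hypercube, the weights must arise from a marginal likelihood, and the learner may reverse edges. For the first difficulty we prove an induced, bounded-degree version of the theorem of Benjamini et al. (2025) on minors of hypercubes. The other two are handled by the choice of data.

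Section 2 describes labelings as partitions of a hypercube and gives the upper bounds and the embedding. Section 3 constructs the data sets. The lower bounds are proved in Section 4, and the last section discusses their scope.

## 2 LDAGs and partitions of the hypercube

### 2.1 Preliminaries and the learning problem

Consider a node with two parents whose distribution is the same in the configurations $00$ and $11$. A decision graph may tie these two rows directly. A label ties only rows that differ in one parent. An LDAG can therefore join $00$ and $11$ only by taking along $01$ or $10$, which may fit badly. This need for connecting rows is the source of all our lower bounds.

All variables are binary and logarithms are natural. For a node with $k$ parents, we call the $q=2^k$ parent configurations *rows* and view them as the vertices of the hypercube $Q_k$. A configuration in the label of the edge from the $i$th parent is an edge of $Q_k$ in direction $i$. It states that the two end rows have the same conditional distribution. A labeling is thus a set of cube edges, and the components it forms are the classes of rows that share a distribution. The labeling is *maximal* if it contains every cube edge inside a class.

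**Definition 1.** *Connected partition.*
A partition of $Q_k$ is connected if every class induces a connected subgraph. It is regular if in each direction some cube edge joins two different classes.

A regular maximal LDAG in the sense of Pensar et al. (2015) is precisely a DAG with a regular connected partition at every node. From now on, LDAG means such an object.

Fix rational hyperparameters $N>0$ and $\kappa\in(0,1]$. The data consist of $n$ complete cases. For a class $S$, let $n_0(S)$ and $n_1(S)$ count the cases in which the parents lie in $S$ and the node equals $0$ and $1$, respectively. Put $n(S)=n_0(S)+n_1(S)$ and $p_S=n_1(S)/n(S)$.

**Definition 2.** *Score and gain.*
With $B$ the beta function and $\alpha=N|S|/(2q)$, let

$$\varphi(S)=\log\frac{B(\alpha+n_0(S),\alpha+n_1(S))}{B(\alpha,\alpha)}+(|S|-1)\log\kappa. \tag{1}$$

The score $\mathrm{sc}(G_L)$ of an LDAG $G_L$ is the sum of $\varphi(S)$ over all classes of all nodes. The gain of $S$ is $g(S)=\varphi(S)-\sum_{x\in S}\varphi(\{x\})$.

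Up to an additive constant, $\mathrm{sc}$ is the log posterior probability under the parameter and structure priors of Pensar et al. (2015). Implied constants below may depend on $N$ and $\kappa$.

### 2.2 Properties of the score

Let $\mathrm{Ent}$ denote binary entropy, and define $\rho(S)$ by

$$\varphi(S)=-n(S)\,\mathrm{Ent}(p_S)+(|S|-1)\log\kappa-\rho(S), \tag{2}$$

where the first term is zero if $n(S)=0$. The ratio in (1) is an average of the likelihood, so $\rho(S)\ge0$. In rising factorials the ratio equals $(\alpha)_{n_0}(\alpha)_{n_1}/(2\alpha)_{n(S)}$. For $i\le n$ we have

$$(\alpha)_i\ge\frac{\min(1,\alpha)\,i!}{n+1},\qquad (2\alpha)_i\le i!\,(n+1)^{\lceil N\rceil}.$$

Since $\binom{n(S)}{n_1}\le e^{n(S)\mathrm{Ent}(p_S)}$, it follows that $\rho(S)\le\Lambda$ for some $\Lambda=O(k+\log n)$.

Splitting a class cannot lower the total of the first two terms in (2). Hence *splitting some classes into $j$ pieces in all lowers the score by at most $j\Lambda$*. We first record what standard methods achieve.

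**Theorem 1.**

(a) *An optimal LDAG on $d$ variables can be found in time $3^{2^{d-1}}\mathrm{poly}(2^d,n)$.*

(b) *The best unlabeled DAG, and the best LDAG whose partitions come from CPT-trees, can be found in time $\mathrm{poly}(2^d,n)$. Both score within $O(2^d(d+\log n))$ of the optimal LDAG.*

(c) *If all rows of a node are observed equally often, its best partition without the connectivity requirement can be found in time $\mathrm{poly}(q,n)$.*

*Proof.* Each $e^{\varphi(S)}$ is a rational number of polynomial length, so scores can be compared exactly. Regularity may be ignored during optimization. Indeed, deleting a parent whose direction never separates two classes preserves the marginal likelihood and does not lower the prior.

The best connected partition of a set $W$ of rows is obtained by choosing a connected $S\subseteq W$ and recursing on $W\setminus S$. There are at most $3^q$ pairs $(S,W)$. For trees, one recurses over the $3^k$ subcubes instead. Given these local optima for all parent sets, the algorithm of Silander and Myllymäki (2006) finds the best DAG in $2^d\mathrm{poly}(d)$ operations. Removing all labels from an LDAG creates fewer than $2^d$ pieces. This proves (a) and (b).

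Part (c) follows the argument of Chakravarty et al. (1982). For fixed class sizes, the score is convex in the vector of totals $n_1(S)$, because $\log\Gamma$ is convex. Every linear function of this vector is maximized by a partition into intervals of the rows sorted by $n_1$. Such partitions therefore supply all vertices of the convex hull of the attainable vectors. The best partition into intervals is a longest path in an acyclic graph on $q+1$ vertices. ∎

Hill climbing tests one label configuration at a time. The next theorem bounds how far ahead it must look to improve on the empty labeling.

**Theorem 2.** *Suppose that a regular connected partition of $Q_k$ has total gain at least $\Delta>0$. Then some regular connected partition with just one non-singleton class, of size at most $k\lceil4q\Lambda/\Delta\rceil$, has gain at least $\Delta/(2q)$.*

*Proof.* Put $L=\lceil4q\Lambda/\Delta\rceil$. In each class with at least $L$ rows, root a spanning tree. Repeatedly cut off a smallest subtree that consists of a vertex and all its descendants and has at least $L$ vertices. Each such piece has at most $kL$ vertices, and the remainder has fewer than $L$.

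This creates at most $2q/L$ pieces, so the total gain is still at least $\Delta/2$. One of the at most $q$ classes has gain at least $\Delta/(2q)$. Keep it and split all others into singletons. The result refines the original partition and is therefore regular. ∎

### 2.3 Induced subdivisions in the hypercube

Data are attached to rows, so they cannot forbid an individual cube edge. We therefore need embeddings that are induced. Two classical facts will be used.

- Every permutation of $\{0,1\}^b$ is a product of $2b-1$ permutations, each of which can alter only one designated coordinate. The factors can be found in time polynomial in $2^b$ (Beneš (1965)).
- The cube $Q_j$ contains an induced path with $\Omega(2^j)$ vertices (Evdokimov (1969); Wojciechowski (1989)).

**Theorem 3.** *Let $H$ have $\mu\ge2$ edges, maximum degree at most $7$ and no isolated vertices. In polynomial time one can find $k$ with $2^k=O(\mu\log\mu)$, an odd $\ell\ge\log_2\mu$, and an induced copy in $Q_k$ of the graph obtained by placing exactly $\ell$ new vertices on every edge of $H$.*

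*Proof.* Give the vertices $v$ distinct odd-weight words $w_v$ of length $\lceil\log_2\mu\rceil+2$. Give the edges $e$ distinct odd-weight words $w_e$ of the same length. Let $\mathbf 1_1,\dots,\mathbf 1_7$ be the unit words of length $7$.

Create a token for every incident pair $(v,e)$. It starts at $(w_v,\mathbf 1_i)$, with different $i$ for different edges at $v$. The two tokens of $e$ are to end at $(w_e,\mathbf 1_1)$ and $(w_e,\mathbf 1_2)$. All these words have even weight and a common length $b+1$. An even word is determined by its first $b$ bits. The required movement thus extends to a permutation of $\{0,1\}^b$, which we factor as above.

Append two scratch bits, initially zero. A factor acting on coordinate $j$ is carried out in three rounds:

1. copy bits $j$ and $b+1$ to the scratch bits;
2. give bits $j$ and $b+1$ their new values;
3. clear the scratch bits.

In each round a token follows a shortest path of at most two steps, which we call its track. The coordinates not being written spell, up to order, the token's old word in rounds 1 and 2 and its new word in round 3. Distinct even words differ in at least two places. Hence the tracks of different tokens in one round are disjoint and non-adjacent.

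After these rounds, each token has made an even number of steps, at most $6(2b-1)$. Add $6(2b-1)$ further rounds. In these, each token flips the first scratch bit once per round until it has made exactly $6(2b-1)$ steps, and then rests. The tracks remain separated, and the scratch bits end at zero. There are $R=9(2b-1)$ rounds in all.

Take an induced path $\xi_0,\dots,\xi_{2R+2}$ in a cube with $O(R)$ vertices. Since $R=O(\log\mu)$, exhaustive search finds one in polynomial time. In the product of the two cubes, let slice $i$ consist of the points with second component $\xi_i$. Select the following points:

- in slice $0$, the starting positions and the centers $(w_v,0,\dots,0)$;
- in slice $2i$, for $1\le i\le R$, the tracks of round $i$;
- in slice $2i+1$, for $0\le i\le R$, the positions after $i$ rounds;
- in slice $2R+2$, the final positions and the centers $(w_e,0,\dots,0)$.

The first and last slices induce disjoint stars. The other even slices induce disjoint tracks, and the odd slices induce no edges. An edge between slices joins equal positions in consecutive slices, and these belong to the same token.

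Each token thus traces an induced path from its vertex center to its edge center, and there are no other adjacencies. Each path has $2R+3+6(2b-1)$ vertices apart from the centers. We take $\ell$ to be twice this number plus one. The product cube has $O(2^bR)=O(\mu\log\mu)$ vertices. ∎

## 3 Encoding formulas as data sets

### 3.1 From a formula to a set of rows

A *formula* $f$ is a conjunction of $M$ clauses, each with one to three literals on distinct variables, in which every variable occurs at most five times. Let $\mathrm{uns}(f)$ be the least number of clauses violated by an assignment.

We add a spine to the usual graph of literal occurrences (Karp (1972)). For clause $j$, take a clique consisting of a vertex $v_j$ and one vertex for each literal of the clause. Attach a pendant vertex $v_j'$ to $v_j$, and call all these vertices block $j$. Join $v_j$ to $v_{j+1}$, and join every two complementary literal occurrences. The resulting graph $H_f$ has between $3M$ and $5M$ vertices and maximum degree at most $7$.

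For a vertex set $U$, let $e(U)$ and $\pi(U)$ be the numbers of edges and components of the induced subgraph. Its cycle rank is $c(U)=e(U)-|U|+\pi(U)$.

**Theorem 4.** *If $f$ is satisfiable, $H_f$ has an induced tree with $3M$ vertices. In general, every induced tree has at most $3M-\mathrm{uns}(f)/2$ vertices, and every vertex set $U$ satisfies*

$$|U|\le3M-\mathrm{uns}(f)/2+\pi(U)+2c(U). \tag{3}$$

*Proof.* Given a satisfying assignment, take $v_j$, $v_j'$ and one true literal from each block.

Call $W$ tidy if it induces a forest and contains $v_j$ whenever it contains $v_j'$. A tidy set has at most three vertices in each block. If it has three, they are $v_j$, $v_j'$ and one literal, and we call the block full.

Put $D=3M-|W|$. At most $D$ blocks are not full, so the full blocks form at most $D+1$ runs of consecutive indices. Each run is connected within $W$. Since $W$ induces a forest, at most $D$ edges join complementary chosen literals of full blocks. Discarding one end of each leaves consistent literals in at least $M-2D$ clauses. Hence $|W|\le3M-\mathrm{uns}(f)/2$.

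An induced tree with at least two vertices is tidy, and the claim is trivial for one vertex. For general $U$, first delete the pendant vertices that are isolated in $U$, of which there are at most $\pi(U)$. Then break all cycles by deleting at most $c(U)$ vertices, together with their pendant vertices. What remains is tidy, which gives (3). ∎

Let $H$ consist of $J\ge1$ disjoint copies of $H_f$. Attach new leaves until every vertex of $H$ has degree $7$, apply Theorem 3, and discard the images of the new leaves. Append four further coordinates equal to zero. We obtain a set $F\subseteq Q_k$ with

$$|F|\le q/16,\qquad q=2^k=\Theta\bigl(JM\log(JM)\bigr).$$

The rows of $F$ that represent vertices of $H$ are called *junctions*. The other rows of $F$ form paths of $\ell$ rows, called *wires*. Every junction meets seven wires. Each wire either represents an edge of $H$ or has a free end. Rows outside $F$ are called *walls*.

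Put $z_x=2$ at every junction. Along every wire let $z_x$ alternate as $-1,+1,\dots,+1,-1$.

### 3.2 The data set and its optimal underlying DAG

Let $m=q^C$, where $C\ge10$ is an integer constant that is sufficiently large in terms of $N$ and $\kappa$. The implied constants in this section do not depend on $C$. We assume throughout that $M$ is sufficiently large, so that in particular $\ell\ge10^4$.

**Definition 3.** *Data set of a formula.*
Let $t$ be an integer with $0\le t\le\sqrt{m\log m}$. The variables are $X_1,\dots,X_k,Y$. Each $x\in Q_k$ is observed exactly $m$ times, and $Y=1$ in $m\theta_x$ of these cases, where

$$\theta_x=\frac12+\frac{tz_x}{m}\quad(x\in F),\qquad \theta_x=\frac{q+\sum_i2^{i-1}x_i}{4q}\quad(x\notin F).$$

Thus $d=k+1$ and $n=q^{C+1}$, and every joint outcome occurs at least $m/4$ times. Let $G_0$ be the unlabeled DAG whose edges are $X_i\to Y$ for $1\le i\le k$. If the only non-singleton classes of a connected partition lie in $F$, the partition is regular, because $|F|<q/2$. It then defines a labeling of $G_0$.

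**Theorem 5.** *Suppose that $\mathrm{sc}(G_L)\ge\mathrm{sc}(G_0)$. Then all $X_i$ are parents of $Y$ in $G_L$, and every non-singleton class of $Y$ lies in $F$. Moreover,*

$$\mathrm{sc}(G_L)-\mathrm{sc}(G_0)\le\sum_S g(S),$$

*where $S$ runs over the classes of $Y$. Equality holds exactly when the underlying DAG is $G_0$.*

*Proof.* For every class of every node, each of $\log n_0(S)$, $\log n_1(S)$ and $\log n(S)$ equals $\log m+O(k)$. Also $\log B(\alpha,\alpha)=O(k)$. Stirling's formula, in the form $\log\Gamma(\alpha+i)=(i+\alpha-\frac12)\log i-i+O(1)$, therefore gives

$$\rho(S)=\tfrac12\log m+O(k). \tag{4}$$

Fix a topological order of $G_L$. For a node and a configuration $w$ of all its predecessors, let $n(w)\ge m/2$ be the count of $w$. Let $p_w$ be the empirical probability that the node equals $1$ given $w$, and let $S(w)$ be the class determined by $w$. Summing over all nodes and all $w$, put

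$$\mathcal E=\sum n(w)\,D_{KL}(p_w\,\|\,p_{S(w)}).$$

Let $\dim$ denote the total number of classes. For $G_0$ we have $\mathcal E=0$ and $\dim=q+k$. All nodes together have fewer than $2q$ rows. Hence (2), (4) and the chain rule for entropy give

$$\mathrm{sc}(G_L)-\mathrm{sc}(G_0)=-\mathcal E-\tfrac12(\dim-q-k)\log m+O(qk). \tag{5}$$

Put $\eta=(12q)^{-2}$. If $S(w)=S(w')$ and $|p_w-p_{w'}|\ge\eta$, Pinsker's inequality gives $\mathcal E\ge m\eta^2/4$, and (5) is negative. So configurations whose probabilities differ by at least $\eta$ lie in different classes.

Suppose that $Y$ is not last in the order. For either of the last two nodes, call $w$ clean if all rows $x\in Q_k$ consistent with $w$ are walls. A row of $F$ is consistent with at most two configurations $w$ of a given node. The last node therefore has at least $q-2|F|$ clean configurations, and the preceding node has at least $q/2-2|F|$.

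We claim that the clean configurations of either node have distinct values $p_w$. For $Y$, the value $p_w$ is an average of the affine function that defines $\theta$ on the walls, and this average is injective in $w$.

For a node $X_j$, let $\bar\theta$ be the average of $\theta_x$ over the rows consistent with $w$ and with $x_j=0$. It is injective in the $X$-part of $w$. The corresponding average for $x_j=1$ is $\bar\theta+h$, where $h=2^{j-1}/(4q)$. The odds of $X_j=1$ are $1+h/\bar\theta$ if $w$ has $Y=1$, and $1-h/(1-\bar\theta)$ if $w$ has $Y=0$. This proves the claim.

These values $p_w$ are fractions with denominators at most $12q$, so they differ by at least $\eta$. Consequently $\dim\ge3q/2-4|F|\ge5q/4$, and (5) is negative for large $C$. Hence $Y$ is last.

The value $\theta_x$ of a wall differs from that of any other row by at least $1/(8q)$. Every wall is therefore alone in its class. In particular, all $X_i$ are parents of $Y$.

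Finally, every class of a node $X_j$ has $p_S=1/2$. If $X_j$ has a parent, regularity gives at least two classes. By (4), the node then contributes at most $-n\log2-\log m+O(k)$. Without parents it contributes $-n\log2-\frac12\log m+O(k)$, which is strictly larger. ∎

In particular, $G_0$ is the unique best unlabeled DAG.

### 3.3 The gain of a class

For $S\subseteq F$, write $s=|S|$ and $Z=\sum_{x\in S}z_x$, and let $u$ be the number of junctions in $S$. Then $\sum_{x\in S}z_x^2=s+3u$.

Let $\alpha_s=Ns/(2q)$ and $\chi(\alpha)=\log\Gamma(1+2\alpha)-2\log\Gamma(1+\alpha)$. The function $\chi$ is increasing for $\alpha\ge0$. Define

$$\lambda=\tfrac12\log\frac m{8\pi}+\log\frac{4q\kappa}N-\chi(\alpha_1),\qquad \omega(s)=\frac{\frac12\log s+\chi(\alpha_s)-\chi(\alpha_1)}{\lambda}.$$

For large $C$ we have $Ck/4\le\lambda\le\log m$. The function $\omega$ is increasing, and $0\le\omega(s)\le0.01$ for real $s\in[1,q]$.

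The data set has one free parameter, $t$, which we express through a slope $\sigma\in[0,1/20]$. Put $a=6\ell+1$ and define $\tau$ by

$$\sigma=\tau a-(1-\tau)(3-16/a).$$

Then $0.49\le\tau\ell\le0.51$. Let $t$ be an integer within distance $1$ of $\sqrt{(1-\tau)\lambda m/2}$.

**Theorem 6.** *Every nonempty $S\subseteq F$ satisfies $|g(S)/\lambda-\gamma(S)|\le sq^{-3}$, where*

$$\gamma(S)=\tau s-1+\omega(s)-(1-\tau)\left(3u-\frac{Z^2}{s}\right). \tag{6}$$

*Proof.* Put $A=ms/2+\alpha_s$ and $T=tZ$, so that $(T/A)^2=O(\log m/m)$. Stirling's formula gives

$$\log B(A+T,A-T)=-2A\log2+\tfrac12\log\frac{4\pi}A+\frac{T^2}A+O\!\left(\frac{T^4}{A^3}+\frac{T^2}{A^2}+\frac1A\right).$$

The first term is proportional to $s$ and cancels in $g(S)$. In the next two terms we may replace $A$ by $ms/2$. The total error is $O(s\log^2m/m)$. Using $-\log B(\alpha,\alpha)=\log(\alpha/2)+\chi(\alpha)$, we obtain

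$$g(S)=\lambda\bigl(s-1+\omega(s)\bigr)-\frac{2t^2}m\left(s+3u-\frac{Z^2}s\right)+O\!\left(\frac{s\log^2m}{m}\right).$$

Finally, $2t^2/m=(1-\tau)\lambda+O(\sqrt{\log m/m})$, and $m\ge q^{10}$. ∎

Over the classes of a partition, these errors add up to at most $q^{-2}$.

Take an induced tree of $H$ with $u$ vertices. Its junctions and all their wires form a connected set with $s=s_u:=au+\ell$ and $Z=-(4u+1)$. By (6), the value of $\gamma$ on this set is

$$\Phi(u)=\sigma u-1+\tau\ell+\omega(s_u)+(1-\tau)r(u),\qquad r(u)=\frac{(32\ell+8)u+a}{a\,s_u}. \tag{7}$$

We also use (7) for real $u\ge1$. Direct calculation gives $0<r(u)\le1/\ell$ and, for $u\le u'$,

$$0\le r(u)-r(u')=\frac{(2\ell+1)^2(u'-u)}{a\,s_us_{u'}}\le\frac{u'-u}{\ell uu'}. \tag{8}$$

The next theorem shows that these sets are essentially the only useful classes.

**Theorem 7.** *Let $S\subseteq F$ be connected, with $s\ge2$ and junction set $U$. If $u\le1$, then $\gamma(S)\le-0.4$. If $u\ge2$, then*

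$$s\ge\ell(u-1),\qquad |Z|\le4u+1,\qquad \gamma(S)\le\Phi(u)-0.48\,c(U).$$

*Proof.* If $u=0$, then $S$ is a segment of a wire and $|Z|\le1$. Thus $\gamma(S)\le\tau s-0.99+1/s$. This bound is convex in $s$, and it is below $-0.4$ at both $s=2$ and $s=\ell$.

If $u=1$, then $Z=2-i$, where $i\le\min(7,s-1)$ counts the legs of odd length. Hence $Z^2/s\le25/\max(s,8)$, and

$$\gamma(S)\le\tau s-3.99+3\tau+25/\max(s,8).$$

This bound increases up to $s=8$ and is convex from there on. It is below $-0.4$ at both $s=8$ and $s=7\ell+1$.

Let $u\ge2$. Since $F$ is an induced copy, $S$ contains $u-1$ whole wires that form a spanning tree of $U$. This gives $s\ge\ell(u-1)$. Each of these wires contributes $-1$ to $Z$. There are $5u+2$ other wire ends at $U$, and together their wires contribute between $-(5u+2)$ and $0$. Thus $-(4u+1)\le Z\le u+1$.

Exactly $7u-e(U)=6u+1-c(U)$ wires meet $U$, so $s\le s_u-\ell c(U)$. On the range $s\ge\ell(u-1)$, the function $\tau s+(1-\tau)(4u+1)^2/s$ has derivative at least $\tau-81/\ell^2\ge0.48/\ell$. Since $\omega$ is increasing, the last claim follows from (6). ∎

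We now choose the slope so that only the largest induced trees are profitable.

**Theorem 8.** *Let $0<D\le M/10$. There is a choice of $\sigma$, depending on $D$, with the following properties.*

(a) *If $f$ is satisfiable, each of the $J$ copies contains a connected $S\subseteq F$ with $\gamma(S)\ge D/(8M)$.*

(b) *If every induced tree of $H_f$ has at most $3M-2D$ vertices, then $\gamma(S)\le-D/(8M)$ for every connected $S\subseteq F$ with at least two rows.*

*Proof.* Put $u_0=3M-D$. The value $\Phi(u_0)$ is affine in $\sigma$, negative at $\sigma=0$ and positive at $\sigma=1/20$. Choose $\sigma$ so that $\Phi(u_0)=0$. Then (7) gives $0.47\le\sigma u_0\le0.51$. By (8) and the monotonicity of $\omega$,

$$\Phi(u)\le-0.4\,\frac{u_0-u}{u_0}\qquad(2\le u\le u_0),$$

$$0.4\,\frac{u-u_0}{u_0}\le\Phi(u)\le0.51\,\frac{u-u_0}{u_0}+0.01<0.38\qquad(u_0\le u\le5M).$$

Part (a) follows from Theorem 4 with $u=3M$.

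For (b), apply Theorem 7, which settles the case $u\le1$. A connected set lies within one copy, so $u\le5M$. If $c(U)\ge1$, then $\gamma(S)\le0.38-0.48=-0.1$. If $c(U)=0$, then $U$ induces a tree, so $u\le u_0-D$ and $\gamma(S)\le-0.4D/u_0$. ∎

Computing $t$ requires only $O(\log m)$ bits of $\lambda$ and $\tau$. For the choices of $\sigma$ used below, the data set can thus be written down in time polynomial in $JM$.

## 4 Lower bounds for Bayesian learning of LDAGs

ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. We use two known results about formulas in the sense of Section 3.1.

- Their satisfiability is NP-complete, and under ETH it cannot be decided in time $2^{o(M)}$. This follows from Impagliazzo et al. (2001) and the usual linear-size replacement of a variable by a cycle of copies.
- There are a constant $\varepsilon\in(0,1/10]$ and a polynomial-time map from 3-SAT instances with $M_0$ clauses to formulas with $M\le M_0(\log M_0)^{O(1)}$ clauses, with the following property. Satisfiable instances give $\mathrm{uns}(f)=0$, and all others give $\mathrm{uns}(f)\ge\varepsilon M$. This is the quasilinear PCP theorem of Dinur (2007), followed by the linear-size occurrence reductions of Papadimitriou and Yannakakis (1991) and Feige (1998). We call the outputs *gap formulas*.

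Call a data set *$C$-bounded* if $2^d\le n\le2^{(C+1)d}$. Its cases are listed individually in the input. The data sets of Definition 3 are $C$-bounded.

**Theorem 9.** *For all rational $N>0$ and $\kappa\in(0,1]$ there is a $C$ such that, on $C$-bounded binary data, it is NP-complete to decide whether some LDAG scores higher than every unlabeled DAG. Under ETH, no algorithm decides this, or finds an optimal LDAG, in time $\exp(o(2^d/d))$.*

*Proof.* Membership in NP follows from Theorem 1(b). For hardness, take $J=1$ and $D=1/2$ in Theorem 8. The margin $1/(16M)$ exceeds the error $q^{-2}$.

If $f$ is satisfiable, some connected $S\subseteq F$ has $g(S)>0$. Making $S$ a class improves on $G_0$, which is the best unlabeled DAG.

If $f$ is unsatisfiable, Theorem 4 shows that every induced tree has at most $3M-1$ vertices. Every non-singleton connected $S\subseteq F$ then has $g(S)<0$. By Theorem 5, $G_0$ is the unique optimal LDAG.

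Finally, $2^d=\Theta(M\log M)$, so $2^d/d=\Theta(M)$. ∎

A heuristic search aims only at a model of high posterior probability. The next theorem shows that this relaxation saves little.

**Theorem 10.** *For all rational $N>0$ and $\kappa\in(0,1]$ and every $K>0$, there is a $C$ such that the following task is NP-hard on $C$-bounded binary data: find an LDAG whose posterior probability is at least $\exp(-K2^d)$ times the maximum. Under ETH it cannot be done in time $\exp(2^d/d^{c_0})$, for an absolute constant $c_0$.*

*Proof.* Take a gap formula, $J=1$ and $\sigma=1/20$. If $f$ is satisfiable, (7) shows that the optimal score exceeds $\mathrm{sc}(G_0)$ by at least $\lambda(3\sigma M-1)$.

Suppose that $\mathrm{uns}(f)\ge\varepsilon M$, and consider any connected partition of $F$. Singletons have $\gamma=0$. By Theorem 7, only classes with at least two junctions can have $\gamma>0$, and each such class satisfies

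$$\frac{Z^2}s\le\frac{(4u+1)^2}{\ell(u-1)}\le\frac{41u}\ell.$$

Let $U$ be the union of the junction sets of these classes. There are at least $\pi(U)$ such classes. They are disjoint and use only wires that meet $U$, so their total size is at most

$$|U|+\ell\bigl(7|U|-e(U)\bigr)=a|U|+\ell\bigl(\pi(U)-c(U)\bigr).$$

Summing (6) and then applying (3), we get

$$\sum_S\gamma(S)\le\left(\sigma+\frac{41}\ell\right)|U|-0.48\bigl(\pi(U)+c(U)\bigr)\le\left(\sigma+\frac{41}\ell\right)\left(3-\frac\varepsilon2\right)M.$$

By Theorems 5 and 6, the right side plus $q^{-2}$ bounds $(\mathrm{sc}(G_L)-\mathrm{sc}(G_0))/\lambda$ for every LDAG.

Since $\ell\to\infty$ with $M$, the score bounds in the two cases differ by at least $\lambda\varepsilon M/50$ for large $M$. We have $\lambda\ge Ck/4$ and $kM=\Omega(q)$, so this difference exceeds $2K2^d$ when $C$ is large. The score of an approximate solution therefore reveals whether $f$ is satisfiable. The time bound follows from $2^d\le M_0(\log M_0)^{O(1)}$. ∎

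We return finally to the task of the hill climbing step, in which the parents are given.

**Definition 4.** *$\delta$-improvement.*
The input is a data set on a node and its $k$ parents. It is promised that some labeling raises the node's score by at least $q^\delta$ over the empty labeling, where $q=2^k$. The task is to find a labeling that raises the score by any positive amount.

**Theorem 11.** *Fix rational $N>0$, $\kappa\in(0,1]$ and $\delta\in(0,1)$. For every $C$, $\delta$-improvement on $C$-bounded binary data can be solved in time $\exp(O(k^3q^{1-\delta}))$. For large $C$ it is NP-hard, and under ETH it cannot be solved in time $\exp(q^{1-\delta}/k^{c_1})$, for an absolute constant $c_1$.*

*Proof.* Here $\Lambda=O(k)$. By Theorem 2, it suffices to try all sets of $O(k^2q^{1-\delta})$ rows. There are $\exp(O(k^3q^{1-\delta}))$ such sets.

For the lower bound, take a gap formula, $J=\lceil M^{\delta/(1-\delta)}\rceil$, and $D=\varepsilon M/4$ in Theorem 8. If $f$ is unsatisfiable, Theorems 4, 5, 6 and 8 show that no labeling improves on the empty one.

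If $f$ is satisfiable, one class in each copy gives a total gain of at least $J\lambda\varepsilon/40$. Since $(JM)^\delta\le J$, we have $q^\delta=O(Jk^\delta)$. As $\lambda\ge k$, the promise holds for large $M$.

Running an algorithm up to its time bound and checking its output therefore decides satisfiability. The claim follows from $q^{1-\delta}=O(M\log M)\le M_0(\log M_0)^{O(1)}$. ∎

## 5 Discussion

In expressive power, LDAGs lie between CPT-trees and decision graphs. On the tables constructed here they are harder to optimize than either. The best tree and the best unrestricted partition are found in polynomial time, while it is NP-hard to tell whether any label should be used.

No fixed value of $\kappa$ removes the difficulty. The reductions are deterministic, so the time bounds also apply to Markov chain searches if ETH is assumed for randomized algorithms. The lower bounds hold for BIC as well. In that case $\rho(S)=\frac12\log n$ and there is no prior term, and a Taylor expansion of the entropy gives Theorem 6 with $\lambda=\frac12\log n$ and $\omega=0$.

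Our results concern worst-case data and unbounded numbers of parents, and the constants are large. They do not conflict with good performance of hill climbing on small parent sets or typical samples.

A factor $d$ remains between the exponents in Theorems 1 and 9. A better embedding of general sparse graphs cannot remove it, since cubic expanders with more than a constant times $2^k/k$ edges are not even minors of $Q_k$ (Hogan et al. (2025)). Whether an optimal LDAG can be found in time $\exp(o(2^d))$ remains open.
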